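\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\pre}{\mathit{prec}}
\newcommand{\just}{\mathit{just}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Tr}{\mathit{Tr}}

\title{The Treewidth of Bijective Faithful Translations\\ among Default Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how much the treewidth of a default theory must grow when the theory is translated between Reiter, justified, rational and constrained default logic with a bijection between the extensions. Theories are finite and propositional, have one justification per default, and are assumed to have extensions; translations may add variables. In the worst case, treewidth $w$ becomes $\Theta(w2^w)$ from constrained or rational to Reiter or justified default logic, $\Theta(2^w)$ from justified default logic to each of the other three, and $\Theta(w)$ in the remaining directions. The lower bounds use no complexity assumption and hold for translations of any size. In the first four directions, treewidth $O(w)$ suffices once the bijection is given up. We also show that no bijective translation in these four directions can treat each default and formula separately, using a number of variables bounded in terms of its length.
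\end{abstract}

\section{Introduction}

A translation between two default logics is {\em faithful} when its input and its output have the same extensions once the new variables are forgotten. It is {\em bijective} when, in addition, no extension of the input is represented twice. The second condition is what allows extensions to be counted or enumerated through the translation.

Delgrande and Schaub \cite{DS05} translated justified, constrained and rational default logic faithfully into the logic of Reiter \cite{Rei80}. The last two of these translations may duplicate extensions, if justifications are not regarded as part of an extension. Janhunen \cite{Jan99} used bijective translations to classify several nonmonotonic logics. Liberatore \cite{Lib07a} studied them among the four variants above. For theories having extensions, he gave or collected bijective translations of polynomial size in all directions but four: those from constrained or rational to Reiter or justified default logic. In these four he derived consequences on complexity classes, and he named an unconditional negative result as the ideal outcome.

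We prove unconditional lower bounds in all four directions. The resource we bound is the treewidth of the translated theory rather than its size. Treewidth matters because Reiter default logic is tractable when it is small: Meier et al.\ \cite{MSTV11} proved this for the existence of extensions, and Fichte, Hecher and Schindler \cite{FHS17} gave algorithms for counting and enumerating them. Using these algorithms for another semantics calls for a bijective translation that keeps the treewidth small. Table~\ref{results} tells how small it can be kept, up to a constant factor.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c|}
$\downarrow$ From \hfill To $\rightarrow$ & Reiter & Justified & Rational & Constrained\\
\hline
Reiter & & $\Theta(w)$ & $\Theta(w)$ & $\Theta(w)$\\
Justified & $\Theta(2^w)$ & & $\Theta(2^w)$ & $\Theta(2^w)$\\
Rational & $\Theta(w2^w)$ & $\Theta(w2^w)$ & & $\Theta(w)$\\
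Constrained & $\Theta(w2^w)$ & $\Theta(w2^w)$ & $\Theta(w)$ & \\
\hline
\end{tabular}
\caption{Worst-case width of the best bijective faithful translation of a theory of width $w$ that has extensions. The size of the translation is unrestricted.}
\label{results}
\end{table}

The four entries $\Theta(w2^w)$ are due to the bijection alone, since faithful translations of width $O(w)$ exist in these directions. We show that such translations must sometimes make doubly exponentially many copies of a single extension. The entries $\Theta(2^w)$ instead hold with or without a bijection. In terms of width, Reiter default logic is therefore the weakest of the four, rational and constrained default logic are equivalent, and justified default logic is incomparable with these two.

The bounds have a consequence that does not mention treewidth. Call a translation {\em local} if it treats each default and each formula separately \cite{Kon88,Lib07b}, with a number of variables bounded in terms of its length. The translation from constrained to Reiter default logic by Delgrande and Schaub is local. We prove that no local translation in the four directions is bijective. We also prove that no local translation from justified default logic to the other three is even faithful. In particular, the translation into constrained default logic \cite{Lib07a} uses one copy of the alphabet for every default, and a fixed number of copies would not do. Our results do not decide whether unrestricted bijective translations of polynomial size exist.

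The closest earlier results are about other formalisms. Hecher \cite{Hec22} showed that translating normal logic programs into propositional logic takes treewidth $w$ to $O(w\log w)$, and that this is optimal for efficient translations under the exponential time hypothesis. His logarithmic factor comes from the order of derivations, as does the factor $w$ in $w2^w$. Briquel, Koiran and Meer \cite{BKM11} and Mengel and Wallon \cite{MW19} bounded the width of propositional encodings by communication complexity, and we follow their approach. Bova et al.\ \cite{BCMS16} used matrix rank against unambiguous circuits, and Capelli and Mengel \cite{CM18} studied the effect of forgetting variables on the width of such circuits. The new ingredients here are the hard theories, the matching translations, and a way of applying the rank method to justified default logic, whose extensions cannot be cut and pasted along a small separator in the usual way.

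\section{Definitions}

\subsection{Default Logics}

We follow the operational presentation used by Liberatore \cite{Lib07a}. A default $d=\frac{\alpha:\beta}{\gamma}$ has precondition $\pre(d)=\alpha$, justification $\just(d)=\beta$ and consequence $\cons(d)=\gamma$; an omitted part is $\top$. A theory $\langle D,W\rangle$ consists of a finite set of defaults and a finite consistent set of formulae, all propositional. For $G\subseteq D$ we write
\[
E_G=W\cup\cons(G), \qquad E^+_G=E_G\cup\just(G).
\]

A {\em process} is an ordering of a set $G$ such that $E_G$ is consistent and each precondition follows from $W$ and the earlier consequences. A set that can be ordered into a process is {\em locally successful} if each of its justifications is consistent with $E_G$, and {\em globally successful} if $E^+_G$ is consistent.

Let $d\notin G$ be such that $E_G\models\pre(d)$. It is {\em locally applicable} if $\just(d)$ is consistent with $E_G$, and {\em globally applicable} if $\just(d)$ is consistent with $E^+_G$. It can be {\em appended} to a successful set $G$ if $G\cup\{d\}$ is successful in the same sense. Each semantics {\em selects} some sets.

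\begin{description}
\item[Reiter:] the locally successful sets with no locally applicable default.
\item[Justified:] the locally successful sets to which no default can be appended.
\item[Rational:] the globally successful sets with no globally applicable default.
\item[Constrained:] the globally successful sets to which no default can be appended.
\end{description}

The extensions are the sets $\Cn(E_G)$ for $G$ selected; they do not include the justifications. We identify an extension with any formula equivalent to it.

\begin{property}\label{basic}
Sets selected by Reiter default logic are selected by justified default logic, and sets selected by rational default logic are selected by constrained default logic. In Reiter and justified default logic, different selected sets generate different extensions.
\end{property}

The first claim holds because a default that can be appended is applicable. For the second, if two locally successful sets generate the same extension, a default that is in only one of them can be appended to the other.

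\subsection{Translations}

Two extensions are {\em var-equivalent} over a set of variables if they entail the same formulae built on that set. In the following definition each theory is read in its own semantics, and var-equivalence is over the variables of $T$.

\begin{definition}
A theory $T'$ is a {\em faithful translation} of $T$ if every extension of either theory is var-equivalent to an extension of the other. Its {\em multiplicity} is the largest number of extensions of $T'$ that are var-equivalent to the same extension of $T$. It is {\em bijective} if its multiplicity is at most one.
\end{definition}

New variables are always taken fresh, so that translations compose. Justified and constrained theories always have extensions; like Liberatore, we therefore only translate theories that have at least one.

\subsection{Width}

\begin{definition}
A {\em decomposition} of a theory is a tree with a set of variables $B_v$, called a bag, at each node $v$. The nodes whose bags contain a given variable form a connected subtree. Every default and every formula of $W$ is assigned to a node whose bag contains all its variables. The width of a decomposition is the size of its largest bag. The {\em width} of a theory is the least width of its decompositions.
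\end{definition}

This is one more than the treewidth of the primal graph \cite{FHS17}. By duplicating nodes, we take decompositions to be rooted, with at most two children per node. Sets of assignments are identified with formulae, and single assignments with conjunctions of literals.

\section{Processes over a Decomposition}

Both the lower and the upper bounds depend on how much the nodes of a decomposition have to tell each other in order to recognize a selected set. In this section we fix a theory and a decomposition of width $w\geq1$.

\subsection{Projections}

Let $F$ be a set of formulae, each assigned to a node whose bag contains its variables, such as $E_G$ or $E^+_G$. Let $F_v$ be the conjunction of those assigned to $v$. For adjacent nodes $u$ and $v$, let $P_{uv}(F)$ be the set of assignments to $B_u\cap B_v$ that extend to a model of all formulae on the side of $u$. Let $M_v(F)$ be the set of assignments to $B_v$ that extend to a model of $F$. The two sides of the edge share only the variables $B_u\cap B_v$, and therefore
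\begin{align}
P_{uv}&=\mbox{the projection on $B_u\cap B_v$ of }\ F_u\wedge\bigwedge_{u'\neq v}P_{u'u},\label{eqP}\\
M_u&=F_u\wedge\bigwedge_{u'}P_{u'u},\label{eqM}
\end{align}
where $u'$ ranges over the neighbors of $u$. By induction on the size of the side of $u$, the equations (\ref{eqP}) have a unique solution. It can be computed in one upward and one downward pass.

A formula over $B_v$ is entailed by $F$, or consistent with it, exactly when the same holds for $M_v(F)$. The conjunction of all $M_v(F)$ is equivalent to $F$. Given any edge, $M_v(F)$ only depends on the formulae on the side of $v$ and on the projection coming from the other side.

\subsection{Protocols}

In a {\em protocol}, each node has an input and runs a deterministic program of unlimited power. The root is activated once. An active node may call a child with a string, and then waits until the child returns a string; nodes keep their memory between calls. The {\em history} of a node is the sequence of calls and returns in which it takes part. The {\em transcript} of an edge is the sequence of those crossing it. At the end, each node computes an output and a verdict from its input and history. The inputs are accepted if all verdicts are positive.

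A history is {\em legal} for an input if the node acts in it according to its program and completes every activation. The following is the usual argument on crossing sequences.

\begin{lemma}\label{glue}
Suppose each node is given an input and a history legal for it, and that adjacent histories agree on the transcript of their edge. Then these are the histories of the execution on these inputs.
\end{lemma}

\begin{proof}
By induction on the steps of the execution, the actual history of each node is a prefix of the given one. Indeed, the next move of the active node is determined by its input and its past. The receiver has the same string next in the transcript of that edge, and this is the only edge on which it can be resumed. When the root stops its history is complete. If the history of a node is complete, so are the transcripts toward its children, and hence their histories.
\end{proof}

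\begin{corollary}\label{mix}
Let two families of inputs produce the same transcript on an edge. Their {\em mix}, which takes one side from the first and the other side from the second, also produces this transcript. Each node has the output and the verdict it has in the family its side is taken from.
\end{corollary}

In our protocols the input of $v$ is a subset $G_v$ of the defaults assigned to $v$, and $G$ is the union of these subsets. The delicate condition is that $G$ can be ordered into a process, since a process may move across an edge any number of times. The point is that it can change the projections on that edge only $2^{w+1}$ times.

\begin{lemma}\label{protocol}
The locally successful sets are accepted by a protocol whose transcripts have $O(w2^w)$ bits, and so are the sets selected by each of Reiter, rational and constrained default logic. The sets selected by justified default logic are accepted with transcripts of $O(2^{2^w})$ bits. In all cases the output of $v$ is $M_v(E_G)$, and the transcript of an edge $uv$ determines $P_{uv}(E_G)$ and $P_{vu}(E_G)$.
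\end{lemma}

\begin{proof}
The protocol has three phases, the last only used for justified default logic.

\begin{description}
\item[Preconditions.] The nodes maintain a set $A\subseteq G$ of marked defaults, initially empty. They also maintain an estimate of each $P_{uv}(E_A)$, initially containing all assignments. Equations (\ref{eqP}) and (\ref{eqM}) are evaluated with the current $A$ and the current estimates. An active node $v$ repeats two steps until nothing changes:
\begin{enumerate}
\item mark the defaults of $G_v$ whose preconditions follow from the value of (\ref{eqM});
\item for each child, recompute the estimate toward it by (\ref{eqP}), and call the child if this estimate has changed or the child has never been called.
\end{enumerate}
It then recomputes the estimate toward its parent and returns. Calls and returns list the assignments newly removed from the estimate.

Estimates only shrink. An edge therefore carries at most $2^w+1$ calls, and each assignment is listed at most once in each direction. This takes $O(w2^w)$ bits.

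By monotonicity, each estimate always contains the true set $P_{uv}(E_A)$. A default is therefore marked only when its precondition follows from $W$ and the consequences of those marked before. After the last activation of a node, neither its marks nor the estimates on its edges change. At the end all equations (\ref{eqP}) thus hold, the estimates are exact, and no unmarked default of $G$ has its precondition entailed by $E_A$. Hence $A=G$ if and only if $G$ has an ordering in which all preconditions are derived in turn. Each node checks that all of $G_v$ is marked.

\item[Success and closure.] The nodes compute $P_{uv}$ and $M_v$ for both $E_G$ and $E^+_G$, using $O(2^w)$ bits per edge. Each node can now test the consistency of these two sets. For its own defaults it can also test local success, both kinds of applicability, and whether appending preserves global success. The last test is that $E_G\models\pre(d)$ and that $\just(d)\wedge\cons(d)$ is consistent with $E^+_G$.

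\item[Justified closure.] Each $u$ sends to each neighbor $v$ the family of the sets $P_{uv}(E_G\cup\{\just(g)\})$ for $g\in G$ on the side of $u$. This takes $2^{2^w}$ bits. Adding $\just(g)$ only affects the projections directed away from the node of $g$. The family is therefore obtained by evaluating (\ref{eqP}) once for each $g\in G_u$, with $\just(g)$ added to $F_u$, and once for each set received from a neighbor $u'\neq v$, with this set in place of $P_{u'u}$. In the same way, (\ref{eqM}) gives $v$ the family of all sets $M_v(E_G\cup\{\just(g)\})$ for $g\in G$.

A default $d\notin G$ assigned to $v$ can be appended if and only if $E_G\models\pre(d)$, the formula $\just(d)\wedge\cons(d)$ is consistent with $E_G$, and $\cons(d)$ is consistent with every member of this family.\qedhere
\end{description}
\end{proof}

\section{Lower Bounds}

\subsection{Preliminary Results}

Our hard theories contain a set $X$ of $k^2$ variables, $k\geq2$, seen as the vertices of the $k\times k$ grid. An assignment $\omega$ to $X$ is {\em independent} if it does not make both endpoints of any grid edge true. A translation may arrange these variables as it likes, but it always has to separate many adjacent pairs.

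\begin{lemma}\label{cut}
Every theory of width $s$ mentioning all variables of $X$ has a decomposition of width $s$ with an edge $\varepsilon$, and a partition $X=X_1\cup X_2$, such that:
\begin{enumerate}
\item each variable of $X_1$ is in a bag on the first side of $\varepsilon$, and each variable of $X_2$ is in a bag on the second;
\item for some $m\geq k/96$ there are distinct $l_1,\ldots,l_m\in X_1$ and $r_1,\ldots,r_m\in X_2$ among which the grid edges are exactly $l_1r_1,\ldots,l_mr_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $x\in X$, attach a new leaf with bag $\{x\}$ to a node containing $x$, and make the tree binary again. Descend from the root, always to the child with more of these leaves, until at most two thirds of them are left. The last edge crossed is $\varepsilon$. It splits the leaves, and so $X$, into parts of at least $k^2/3$ elements.

At least $k/3$ grid edges join the two parts. If each part includes a whole row, there is one in every column. Otherwise some part includes no whole row, and there is one in each of the at least $k/3$ rows it meets. Repeatedly pick one of these edges and discard all edges touching its endpoints or their neighbors. Each round removes at most $32$ edges.
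\end{proof}

\subsection{From Constrained or Rational to Reiter or Justified}

We build a narrow theory that can derive a variable $b$ exactly when $\omega$ is not independent. It uses justifications to choose an edge twice, once at a true vertex for each of the two ends of an edge. It then checks that the two choices agree. They are far apart in the decomposition, and can only interact through a set $Y$ of $h$ variables and a variable $a$. An edge is named by an {\em ordering} of the assignments to $Y$, and the two choices take turns in excluding the next assignment. They reach the end only if they follow the same ordering. Reaching the end entails $\neg a$, which erases every trace of the chosen edge from the extension.

Let $h\geq2$, $N=2^h$ and $k=\lfloor\sqrt{N!/2}\rfloor$. The grid has $n=2k(k-1)\leq N!$ edges. We give each edge $e$ a different ordering $\pi_e(1),\ldots,\pi_e(N)$ of the assignments to $Y$, and define
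\[
Z_{e,j}=a\rightarrow\bigwedge_{i\leq j}\neg\pi_e(i)\qquad(0\leq j\leq N).
\]
Note that $Z_{e,0}\equiv\top$ and $Z_{e,N}\equiv\neg a$.

Let $x^0_e$ be the left or upper endpoint of $e$, and $x^1_e$ the other one. Fix a linear order on $X$. For $p\in\{0,1\}$, sort the edges by $x^p_e$ and let $n_p(e)$ be the position of $e$. The choices are made exclusive by the standard ladder encoding (see \cite{MW19}):
\[
W=\{z^p_{i-1}\rightarrow z^p_i \mid p\in\{0,1\},\ 1\leq i\leq n\},
\qquad
\sigma^p_e=\neg z^p_{n_p(e)-1}\wedge z^p_{n_p(e)}.
\]
Each $\sigma^0_e\wedge\sigma^1_{e'}$ is consistent with $W$, while $\sigma^p_e\wedge\sigma^p_{e'}$ is not if $e\neq e'$. The theory $C_h$ has background $W$ and the following defaults, for all $x\in X$, all edges $e$, and $1\leq j\leq N$, where $p=j\bmod 2$:
\[
\frac{:x}{x},\qquad \frac{:\neg x}{\neg x},\qquad
d_{e,j}=\frac{x^p_e\wedge Z_{e,j-1}:\sigma^p_e}{Z_{e,j}},\qquad
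d^+=\frac{\neg a:b}{b},\qquad
d^-=\frac{:\neg a\wedge\neg b}{\neg a\wedge\neg b}.
\]

\begin{lemma}\label{Ch}
The theory $C_h$ has width at most $h+9$. Its constrained and its rational extensions are $W\wedge\omega\wedge\neg a\wedge\neg b$ for every $\omega$, and $W\wedge\omega\wedge\neg a\wedge b$ for every $\omega$ that is not independent.
\end{lemma}

\begin{proof}
Take a path with a node for each $x\in X$, in order. The bag of $x$ contains $Y\cup\{a,b,x\}$. For each $p$ it also contains the variables $z^p_i$ with $|\{e\mid x^p_e<x\}|\leq i\leq|\{e\mid x^p_e\leq x\}|$, which are at most three. This is a decomposition. By Property~\ref{basic}, the following two claims complete the proof.

\begin{description}
\item[The listed formulae are rational extensions.] Apply the defaults that choose $\omega$. Then apply either $d^-$, or $d_{e,1},\ldots,d_{e,N},d^+$ for an edge $e$ with both endpoints true. Finally, add defaults $d_{e',j}$ as long as one is globally applicable. This preserves success and the extension, as their consequences follow from $\neg a$. The justifications of the unused defaults of the other kinds are contradicted.

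\item[Every constrained extension is listed.] A selected set $G$ chooses a complete assignment $\omega$, since a missing choice could be appended. It contains exactly one of $d^+$ and $d^-$: they conflict, and $d^-$ can be appended if both are missing. In both cases $E_G\models\neg a$. The extension is thus $W\wedge\omega\wedge\neg a$ with either $b$ or $\neg b$.

Suppose $d^+\in G$, and consider a process for $G$ up to this default. At each point, let $S$ be the set of assignments to $Y$ excluded by the formulae $Z_{e,j}$ derived so far. A formula $Z_{e,j}$ is entailed if and only if $\pi_e(1),\ldots,\pi_e(j)\in S$. In particular, $d^+$ requires $|S|=N$.

By global success, there are edges $e_0$ and $e_1$ such that each $d_{e,j}\in G$ has $e=e_{j\bmod2}$. Suppose they can be chosen different. Let $j<N$ be the first position where their orderings differ, and let $S^*$ consist of the first $j$ elements of the ordering of $e_{j\bmod2}$. The defaults of $G$ with index at most $j$ only exclude elements of $S^*$. Those with larger index require an element outside $S^*$ to be excluded first: for index $j+1$ this is the $j$-th element of the other ordering, and for the others it follows by counting. As a result $S\subseteq S^*$ throughout, which contradicts $|S|=N$.

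Therefore $e_0=e_1$ is forced. This means that $G$ contains defaults of both parities for the same edge, and both its endpoints are true in $\omega$.\qedhere
\end{description}
\end{proof}

The next proof bounds the rank of a matrix. Its treatment of multiplicity follows Karchmer et al.\ \cite{KNSW94}. Justified default logic needs a further idea, because a mix of two selected sets may not be selected. We show that completing such a mix always shrinks a projection, and we sort the transcripts by the size of their projections.

\begin{theorem}\label{main}
There is a constant $c>0$ such that every faithful translation of $C_h$, from constrained or rational to Reiter or justified default logic, with width $s$ and multiplicity $\mu$ satisfies
\[
\mu\, s\,4^s\ \geq\ c\,\sqrt{(2^h)!}\,.
\]
\end{theorem}

\begin{proof}
The translation mentions $b$ and all of $X$, since each of these variables is entailed by one of its extensions. Apply Lemma~\ref{cut} to it, and let $\varepsilon=uv$. We use the protocol of Lemma~\ref{protocol} for the selected sets if the target is Reiter default logic, and that for the locally successful sets if it is justified default logic. In both cases the number of transcripts on $\varepsilon$ is $t=2^{O(s2^s)}$.

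The {\em level} of a set $G$ is $|P_{uv}(E_G)|+|P_{vu}(E_G)|$. It is between $0$ and $2^{s+1}$, it is determined by the transcript, and it does not increase when defaults are added.

\medskip\noindent
{\em Claim. Let $G$ be the mix of two selected sets $G_1$ and $G_2$ having the same transcript. Either $G$ is selected, or it is contained in a selected set of smaller level.}

\medskip
For Reiter default logic $G$ is selected by Corollary~\ref{mix}. For justified default logic the corollary shows that $G$ is locally successful. If it is not selected, some $d$ can be appended to it, and further appending leads to a selected set. It suffices to show that $G\cup\{d\}$ has smaller level than $G$.

Suppose it does not, so that $d$ changes neither projection. By symmetry, let $d$ be on the side taken from $G_1$, and let $H=G_1\cup\{d\}$. The sets $G_1$, $G$, $G\cup\{d\}$ and $H$ have the same two projections on $\varepsilon$. On the side of $d$, the set $H$ coincides with $G\cup\{d\}$, so their outputs agree there. On the other side, the same holds for $H$ and $G_1$. Every justification of $H$ is therefore consistent with $E_H$. Also, $G_1$ and $G$ have the same output at the node of $d$, and so $E_{G_1}\models\pre(d)$. Thus $d$ can be appended to $G_1$, a contradiction. This proves the claim.

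\medskip
Let ${\cal G}(\omega)$ be the family of the selected sets whose extension entails $\omega\wedge b$. By Lemma~\ref{Ch} and Property~\ref{basic}, it is empty if $\omega$ is independent, and has between $1$ and $\mu$ members otherwise. For a transcript $\tau$, consider the assignments $\omega$ such that a member of ${\cal G}(\omega)$ has transcript $\tau$. Let $R_\tau$ be the product of the set of their restrictions to $X_1$ and the set of their restrictions to $X_2$. Let $\nu_\lambda(\omega)$ be the number of transcripts $\tau$ of level $\lambda$ with $\omega\in R_\tau$.

If $\omega\in R_\tau$, some mix of two selected sets has transcript $\tau$ and entails $\omega\wedge b$, because the entailed literals can be read from the outputs. By the claim, either this mix is in ${\cal G}(\omega)$, or ${\cal G}(\omega)$ has a member of level smaller than that of $\tau$.

Consequently, all $\nu_\lambda(\omega)$ are zero if $\omega$ is independent. Otherwise, let $\lambda$ be the least level of a member of ${\cal G}(\omega)$. Then $\nu_\lambda(\omega)\geq1$, and every transcript it counts belongs to a member of ${\cal G}(\omega)$, so $\nu_\lambda(\omega)\leq\mu$. We obtain
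\[
\prod_{\lambda=0}^{2^{s+1}}\ \prod_{j=1}^{\mu}\left(1-\frac{\nu_\lambda(\omega)}{j}\right)=
\begin{cases}1&\mbox{if $\omega$ is independent,}\\0&\mbox{otherwise.}\end{cases}
\]

Regard both sides as real matrices whose rows and columns are the assignments to $X_1$ and to $X_2$. The indicator of $R_\tau$ has rank at most one, so each factor has rank at most $t+1$. The rank of an entrywise product is at most the product of the ranks. On the right-hand side, set all variables but the $l_j$ and $r_j$ to false. What remains is the $m$-th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, which has rank $2^m$. Hence
\[
k/96\ \leq\ m\ \leq\ \mu\,(2^{s+1}+1)\log_2(t+1)\ =\ O(\mu s4^s).\qedhere
\]
\end{proof}

Since $\log((2^h)!)=\Theta(h2^h)$, the theorem gives the following.

\begin{corollary}\label{lowC}
Every bijective faithful translation of $C_h$ into Reiter or justified default logic has width $\Omega(h2^h)$. Faithful translations of width $o(h2^h)$ into these logics have multiplicity at least $((2^h)!)^{1/2-o(1)}$.
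\end{corollary}

\subsection{From Justified to Reiter, Rational or Constrained}

In justified default logic, a default is blocked if its consequence conflicts with any single justification already used. A few variables can support doubly exponentially many justifications, each blocking a different consequence.

Let $|Y|=h\geq1$ and $k=2^{2^{h-1}}$. Give each of the $k^2$ variables $x\in X$ a different Boolean function $\varphi_x$ of $Y$, and let $\theta_x=(y\leftrightarrow\varphi_x)$. Both $\theta_x$ and $\neg\theta_x$ are satisfiable, and $\theta_x\wedge\neg\theta_{x'}$ is satisfiable if and only if $x\neq x'$. The theory $J_h$ has an empty background and the following defaults, for every $x\in X$ and every grid neighbor $x'$ of $x$:
\[
\frac{:x}{x},\qquad\frac{:\neg x\wedge\neg\theta_x}{\neg x},\qquad\frac{x:}{f\wedge\theta_{x'}}.
\]

\begin{lemma}\label{Jh}
The theory $J_h$ has width at most $h+3$. Its justified extensions that do not entail $f$ are exactly the independent assignments.
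\end{lemma}

\begin{proof}
The bags $Y\cup\{y,f,x\}$, placed on a path, form a decomposition. A selected set not entailing $f$ has no default of the third kind, and so consists of the choices for a complete assignment $\omega$. Every such set of choices is locally successful, and no further choice can be appended to it. The third default for $x$ and $x'$ can be appended if and only if $x$ is true and $\theta_{x'}$ is consistent with $\neg\theta_{x''}$ for each false $x''$. This holds if and only if both $x$ and $x'$ are true.
\end{proof}

\begin{theorem}\label{lowJ}
Every faithful translation of $J_h$ from justified to Reiter, rational or constrained default logic has width $\Omega(2^h)$, whatever its multiplicity.
\end{theorem}

\begin{proof}
Let $s$ be the width of the translation. Apply Lemma~\ref{cut}, and take the protocol for its selected sets. For $I\subseteq\{1,\ldots,m\}$, let $\omega_I$ make true exactly the $l_j$ with $j\in I$ and the $r_j$ with $j\notin I$. This assignment is independent, so some selected set $G_I$ entails $\omega_I$ and does not entail $f$.

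Suppose $G_I$ and $G_{I'}$ have the same transcript on $\varepsilon$, and $j\in I\setminus I'$. Mix the first side of $G_I$ with the second side of $G_{I'}$. By Corollary~\ref{mix}, the result is selected and entails $l_j\wedge r_j$. It does not entail $f$, since none of its outputs does. No extension of $J_h$ has these properties. The $2^m$ transcripts are therefore all different, and $k/96\leq m=O(s2^s)$.
\end{proof}

\section{Translations of Optimal Width}

In this section we match the lower bounds. We first turn a theory into an automaton that lists its extensions, and then turn the automaton into a theory of the target semantics.

\subsection{From Theories to Automata}

An {\em automaton} over a decomposition has a finite set of states at each node $v$. Each state has an output, which is a set of assignments to $B_v$. Each node also has a set of {\em transitions}, which are tuples made of one of its states and one state of each child. A {\em run} chooses a state at every node so that each node forms a transition with its children.

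The automaton {\em describes} a theory if the tuples of outputs of its runs are exactly the tuples $(M_v(E_G))_v$ for $G$ selected. Such a tuple depends only on the extension, and its conjunction is equivalent to the extension. The automaton is {\em unambiguous} if different runs have different tuples of outputs. We denote by $K\geq4$ a bound on the number of states of a node.

\begin{lemma}\label{automata}
A theory with a decomposition of width $w$ is described:
\begin{enumerate}
\item in Reiter default logic, by an unambiguous automaton with $\log\log K=O(w)$;
\item in justified default logic, by an unambiguous automaton with $\log\log K=O(2^w)$;
\item in rational or constrained default logic, by an automaton with $\log\log K=O(w)$, and by an unambiguous one with $\log\log K=O(w2^w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the protocol of Lemma~\ref{protocol} for the selected sets. The states of $v$ are the pairs of a history and an output that $v$ has in some accepting execution. The transitions require the transcripts to agree. Every selected set gives a run. Conversely, given a run, choose at each node an input with which its state occurs in an accepting execution. By Lemma~\ref{glue}, these inputs form a selected set giving that run.

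A history interleaves at most three transcripts. Hence $\log K=O(2^{2^w})$ for justified default logic and $\log K=O(w2^w)$ otherwise. In the first two cases the automaton is unambiguous by Property~\ref{basic}.

The last claim is the subset construction, used as by Capelli and Mengel \cite{CM18}. A new state is a pair $(o,S)$, where $o$ is its output and $S$ is a nonempty set of old states. The transitions require $S$ to be the set of all old states with output $o$ that form an old transition with some members of the sets of the children. The outputs determine all these sets from the leaves up, and the sets are all nonempty exactly when an old run has these outputs. There are at most $2^{2^w}2^K$ new states.
\end{proof}

\subsection{From Automata to Theories}

The translated theory guesses a state at each node, one bit at a time. It stores the bits as the truth table of a function, so that $2^h$ bits take only $h+1$ variables; this kind of addressing is familiar from work on quantified formulae of small treewidth \cite{LM17}. It then checks the transitions. Wrong guesses cannot be discarded in justified or constrained default logic. Following Liberatore \cite{Lib07a,Lib07b}, we condition the simulation on new variables and send all wrong guesses to one fixed extension.

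\begin{lemma}\label{synthesis}
Let $T$ have an extension and be described by an automaton with at most $K$ states per node, over a decomposition of width $w$. There are theories $T_1$ and $T_2$ of width $O(w+\log\log K)$ such that:
\begin{enumerate}
\item $T_1$ is a faithful translation of $T$ into both Reiter and justified default logic, and is bijective if the automaton is unambiguous;
\item $T_2$ is a bijective faithful translation of $T$ into both rational and constrained default logic.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an extension $E^0$ of $T$, with outputs $(M^0_v)_v$. We first remove the runs for $E^0$. To this end, we add to each state a bit telling whether some output in its subtree differs from that of $E^0$, and we require the bit to be true at the root. This doubles $K$ and keeps one copy of each other run.

Encode the states $q$ of each node $v$ by distinct strings $(q_i)$ of $2^h$ bits, where $h=O(w+\log\log K)$, so that the first $2^{|B_v|}$ bits are the truth table of the output. Let $o_{v,i,c}$ be $\neg\alpha$ if $c=0$ and $i$ is the position of the assignment $\alpha$ in this table, and $\top$ otherwise. The output of $q$ is then equivalent to $\bigwedge_i o_{v,i,q_i}$.

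The new variables are $a$, $b$ and, for each node, a set $Y_v$ of $h$ variables, two variables $y_v$ and $t_v$, and a variable $p_{v,i}$ for each position. Positions are identified with assignments to $Y_v$. Let
\[
\theta_{v,q}=\bigwedge_i\big((Y_v=i)\rightarrow(y_v=q_i)\big).
\]
Both theories have the background formulae $\neg b\rightarrow M^0_v$, one per node, and four kinds of defaults.

\begin{description}
\item[Guess.] For each node $v$, position $i$ and bit $c$:
\[
\frac{:\beta_{v,i,c}}{\big(a\rightarrow((Y_v=i)\rightarrow(y_v=c))\big)\wedge(b\rightarrow o_{v,i,c})}
\]
\item[Check.] For each transition of $v$, with state $q$ at $v$ and state $q^u$ at each child $u$:
\[
\frac{a\rightarrow\big(\theta_{v,q}\wedge\bigwedge_u(\theta_{u,q^u}\wedge t_u)\big):}{a\rightarrow t_v}
\]
\item[Commit and give up.] These are, respectively:
\[
\frac{a\rightarrow t_{\rm root}:\gamma}{\gamma}\qquad\qquad\frac{:\neg a\wedge\neg b}{\neg a\wedge\neg b}
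\]
\end{description}
The two theories differ only in $\beta_{v,i,c}$ and $\gamma$:
\[
\begin{array}{lll}
T_1:&\beta_{v,i,c}=a\rightarrow((Y_v=i)\wedge(y_v=c)),\quad&\gamma=a\wedge b;\\[2pt]
T_2:&\beta_{v,i,c}=(p_{v,i}=c),&\gamma=\neg a\wedge b.
\end{array}
\]

For the width, add to each $B_v$ the variables $a$ and $b$, and $Y_u\cup\{y_u,t_u\}$ for $u$ equal to $v$ or a child of $v$. Each $p_{v,i}$ goes in a new leaf, together with a copy of this bag. No bag has more than $w+3h+9$ variables.

For a run $\rho$, let $O_\rho$ be the conjunction of its outputs. We claim that the extensions are $\neg a\wedge\neg b\wedge E^0$ and, for each run $\rho$,
\[
a\wedge b\wedge O_\rho\wedge\bigwedge_v(\theta_{v,\rho(v)}\wedge t_v)\ \mbox{ in }T_1,
\qquad
\neg a\wedge b\wedge O_\rho\ \mbox{ in }T_2.
\]
These formulae are var-equivalent to $E^0$ and $O_\rho$. Besides the first, $T_1$ has one for each run and $T_2$ has one for each tuple of outputs, so the claim implies the lemma. By Property~\ref{basic}, two inclusions suffice to prove it.

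\medskip\noindent
{\em The listed formulae are Reiter extensions of $T_1$ and rational extensions of $T_2$.}
For the first formula, give up and then apply all checks. Also apply all guesses in $T_1$, and the guesses with $c=0$ in $T_2$. For a run $\rho$, apply the guesses spelling its states, then its checks from the leaves up, then commit. Finally apply all remaining checks whose preconditions are entailed, which add nothing new. Each of these sets is successful and generates the stated formula. Every unused guess, and the unused one between commit and give up, has its justification contradicted. In $T_1$ this is done by the consequences, and in $T_2$ by the consequences together with the justifications.

\medskip\noindent
{\em All justified extensions of $T_1$ and constrained extensions of $T_2$ are listed.}
Let $G$ be selected. It cannot both commit and give up. If it does neither, giving up can be appended: make $a$ and $b$ false, take a model of $E^0$, and in $T_2$ set the $p_{v,i}$ as the justifications require. If $G$ gives up, all guesses and checks are vacuous, and the extension is $\neg a\wedge\neg b\wedge E^0$.

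Suppose $G$ commits. It then contains at most one guess for each $v$ and $i$. In $T_2$ the two justifications conflict; in $T_1$, given $a$, the consequence of one guess contradicts the justification of the other. The guesses thus define a partial table at each node.

Consider a process for $G$ at any point before the commit. The background and all formulae $b\rightarrow o_{v,i,c}$ are satisfied by $\neg b$ and a model of $E^0$, whatever the values of the other variables. Hence $a\rightarrow t_v$ is entailed only if a check of $v$ has been applied. Similarly, $a\rightarrow\theta_{v,q}$ is entailed only if the table of $v$ is complete and equal to $q$: if $q_i$ has not been guessed at position $i$, then $Y_v=i$ and $y_v=1-q_i$ give a countermodel.

The commit requires a check at the root, and each check requires one at every child. All nodes therefore have a check in $G$, and their tables are complete and form a run $\rho$. No other guess is in $G$, and further checks add nothing. The extension is the one listed for $\rho$.
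\end{proof}

\subsection{The Twelve Directions}

\begin{theorem}\label{tight}
For two different semantics among the four, let $g(w)$ be the least $s$ such that every theory of width at most $w$ having an extension in the first has a bijective faithful translation of width at most $s$ into the second. The order of growth of $g$ is that shown in Table~\ref{results}.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas~\ref{automata} and~\ref{synthesis}. Between rational and constrained default logic we use the ambiguous automaton, and in all other cases the unambiguous one. The exponential lower bounds are Corollary~\ref{lowC} with $h=w-9$ and Theorem~\ref{lowJ} with $h=w-3$.

The linear lower bounds follow by composition. Translating from constrained to justified default logic through Reiter default logic shows that the function $g$ of the second step satisfies $g(c\,w2^w)=\Omega(w2^w)$ for an integer constant $c$. Since $g$ is monotone and consecutive values of $w2^w$ are within a factor of four, $g(w)=\Omega(w)$. The other four cases are the same, starting from justified default logic and with $2^w$ in place of $w2^w$.
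\end{proof}

Applying the first part of Lemma~\ref{synthesis} to the ambiguous automaton isolates the cost of the bijection.

\begin{corollary}
Every rational or constrained theory of width $w$ having an extension has a faithful translation of width $O(w)$ into Reiter and into justified default logic.
\end{corollary}

Each node of the decomposition contributes to these translations a part whose size is bounded by a function of $w$. For fixed $w$ their size is thus linear in the number of variables. Its dependence on $w$ is far from polynomial.

\section{Local Translations}

We now consider maps defined on all theories with extensions over an infinite alphabet. We call {\em element} a default or a background formula. In its length, every variable counts as one symbol.

\begin{definition}
A translation is {\em local} if its result is the componentwise union of a fixed theory and of one theory $\Tr(\xi)$ for each element $\xi$ of its input, where $\Tr(\xi)$ depends only on $\xi$ and has a number of variables bounded by a function of the length of $\xi$.
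\end{definition}

The bounding function is arbitrary. The map $\Tr$ need not be computable, and may depend on the names of the variables in any way. In particular, the translations of unrelated elements may share new variables. Ramsey's theorem allows us to choose names for which this sharing is harmless.

\begin{lemma}\label{local}
Fix a local translation. Every theory of width $w$ having extensions has a bijective faithful translation, in its own semantics, that the local translation maps to a theory of width $O(w^3)$.
\end{lemma}

\begin{proof}
Give every occurrence of a subformula a new variable as its name. Add to the background the equivalence defining this name from the names of the at most two arguments, or from the variable or constant it stands for. Replace the original background formulae and the three parts of each default by their names. No test of entailment or consistency is affected, so the result $T$ is a bijective faithful translation. Attaching the syntax tree of each element to its node gives a decomposition of $T$ of width at most $w+3$.

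Order the alphabet as the natural numbers. Each element of $T$ has at most three variables. It is determined by the increasing tuple $t$ of these variables and by one of finitely many {\em shapes}, which do not depend on the original theory. For each element of one of these shapes, list the variables of its translation in a sequence of fixed length, padded with a dummy variable. A {\em slot} $\sigma$ is a shape together with a position in this sequence, and $z_\sigma(t)$ is the variable in that position for the tuple $t$. The number of slots is a constant.

Color each set of six variables by the equalities $z_\sigma(t)=z_{\sigma'}(t')$ that hold among the tuples drawn from it. By Ramsey's theorem, there is an infinite set of variables on which these equalities depend only on the two slots and on the relative order of the entries of $t$ and $t'$. We restrict to this set, number it increasingly, and rename the variables of $T$ so that they all have even numbers.

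A coordinate of a slot $\sigma$ is {\em idle} if changing only that entry of an increasing tuple never changes $z_\sigma$. By the choice of the set, this is the case as soon as one such change leaves $z_\sigma$ the same. We use two facts.

\begin{enumerate}
\item The variable $z_\sigma(t)$ is determined by $\sigma$ and the entries of $t$ that are not idle. Indeed, two tuples agreeing on these entries can both be turned into their componentwise maximum by raising idle entries, from the last to the first.
\item If $z_\sigma(t)=z_{\sigma'}(t')$ for two even tuples, every entry of $t$ that is not idle occurs in $t'$. Indeed, adding one to an entry not in $t'$ preserves its order relative to all others. It therefore preserves the equality, and so the value of $z_\sigma$.
\end{enumerate}

For each variable $z$ in the translation of some element of $T$, fix one occurrence $z=z_\sigma(t)$, and call {\em support} of $z$ the set of the entries of $t$ that are not idle. By the second fact, every element of $T$ whose translation mentions $z$ contains this support. By the first, only a constant number of variables have a given support.

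Replace each bag by the set of the variables whose support it includes, and add the variables of the fixed theory. The nodes containing a variable form an intersection of subtrees, hence a subtree. All of $\Tr(\xi)$ can be assigned to the node of $\xi$. Since supports have at most three members, the new bags have size $O(w^3)$.
\end{proof}

\begin{theorem}
Even on theories having extensions, no local translation from constrained or rational to Reiter or justified default logic is bijective faithful, and no local translation from justified to Reiter, rational or constrained default logic is faithful.
\end{theorem}

\begin{proof}
By Lemma~\ref{local}, such a translation would give a bijective faithful translation of $C_h$, or a faithful translation of $J_h$, of width $O(h^3)$. For large $h$ this contradicts Corollary~\ref{lowC} or Theorem~\ref{lowJ}.
\end{proof}

\section{Conclusions}

We have determined the worst-case width of bijective faithful translations among four variants of default logic, for theories that have extensions. The four directions left open by Liberatore turn out to be exactly the most expensive ones. In each of them a faithful translation can keep the width linear, while a bijective one may have to raise it from $w$ to $\Omega(w2^w)$, however large it is allowed to be.

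The two exponential gaps have different causes. Constrained and rational default logic can make a choice in the justifications and leave no record of it in the extension. Reiter and justified extensions determine their generating defaults, so a bijective translation has to account for all these choices at once. Justified default logic can instead compare one consequence against many separate justifications, which the other three semantics cannot imitate across a small bag.

This limits what can be obtained by translation. Suppose the extensions of a narrow constrained theory are to be enumerated with an algorithm for Reiter theories of small treewidth. For some theories, every faithful translation has either exponentially larger width or doubly exponentially many copies of one extension.

\end{document}
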